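\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PW}{\mathcal{P}_2}
\newcommand{\PE}{\mathbf{E}}
\newcommand{\SE}{\mathbf{F}}
\newcommand{\Bary}{\operatorname{Bar}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\title{Lower Bounds for the Convergence of Discrete Splines\\ in Wasserstein Spaces}
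\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Justiniano, Rumpf and Erbar discretized regularized Wasserstein splines in time by means of barycenters. We study how fast this scheme converges as the number $K$ of time steps grows, for three fixed key frames and minimization over the full Wasserstein space.
First, the outer key frames are taken to be mirror images in an $n$-dimensional subspace of $\R^d$, and the middle one is their projection. The error of every discrete spline is then comparable to the error of approximating an outer key frame by the graph of a $K/2$-Lipschitz map. If the projection is a standard Gaussian and all moments are finite, the worst-case order of convergence is exactly $\min\{1/3,\,n/(d-n)\}$. For standard Gaussian outer key frames, $n=1$ and $d\ge5$, the splines converge at the exact rate $K^{-1/(d-1)}$ and their energies at the exact rate $K^{-2/(d-1)}$. Thus the discretization of time suffers from a curse of dimensionality.
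Second, for every $d\ge2$ and regularization parameter at most $1/4$, we give key frames with smooth densities for which the minimal energies converge, but with an error of at least $cK^{-2/3}$. Hence the first-order consistency known along Gaussian curves cannot be improved to a first-order error estimate for the minima.
\end{abstract}

\section{Introduction}
We are concerned with the number of time steps needed to compute a spline through given probability measures, called key frames. We will see that for the barycentric discretization this number can grow exponentially with the dimension of the underlying space, even though only time is discretized.

Cubic splines minimize the integrated squared acceleration \cite{dB63}, and this property serves as their definition on Riemannian manifolds \cite{NHP89}. On the Wasserstein space, the second order calculus of Gigli \cite{Gi12} leads to the E-splines of Benamou et al.\ \cite{BGV19} and Chen et al.\ \cite{CCG18}. Both papers also propose a relaxation, the P-splines, in which the acceleration of individual particles is penalized and trajectories may cross. Chewi et al.\ \cite{Ch21} showed that the two models differ, and introduced transport splines as an alternative. For a recent use of the intrinsic acceleration in trajectory inference see \cite{BLM26}.

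Following the variational time discretization of Heeren et al.\ \cite{HRW19}, Justiniano, Rumpf and Erbar \cite{JRE24} proposed to minimize
\begin{equation}\label{eq:intro}
\SE^{\delta,K}=4K^3\sum_k\W^2\big(\mu_k,\Bary(\mu_{k-1},\mu_{k+1})\big)+\delta K\sum_k\W^2(\mu_k,\mu_{k+1}),\qquad\delta>0,
\end{equation}
over $(K+1)$-tuples of measures passing through the key frames. They also considered a variant $\SE_G^{\delta,K}$ built on generalized barycenters, and proved that both functionals have minimizers for arbitrary key frames. Their convergence analysis concerns non-degenerate Gaussians. Along $C^3$ curves of such measures $\SE_G^{\delta,K}$ is consistent with error $O(K^{-1})$, and in the plane the two discrete energies agree to the same order \cite[Proposition~4.4, Lemma~4.8]{JRE24}. If all competitors are Gaussians with diagonal covariance, the energies converge in the sense of Mosco \cite[Theorem~5.5]{JRE24}. One would like to improve these results to an error estimate for the unrestricted minimizers of \eqref{eq:intro}. We are not aware of any earlier upper or lower bound for their rate of convergence in $K$. The rates in \cite[Theorem~2]{Ch21} concern a different limit, in which the key frames become dense.

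We use three key frames at the times $0,\frac12,1$. In our main class of data, the outer key frames are mirror images in an $n$-dimensional subspace and the middle one is their projection onto it. For all such data we determine the error of the discrete splines and of their energies, up to constants depending only on $\delta$, in terms of a static approximation problem (Theorem~\ref{thm:reduction}). If the middle key frame is a standard Gaussian on the subspace and all moments are finite, the worst-case order of convergence of the splines is $\min\{1/3,n/(d-n)\}$ (Theorem~\ref{thm:rates}). In particular, for $d\ge5$ and the key frames
\[
\mathcal N(0,I_d),\qquad\mathcal N\big(0,\diag(1,0,\dots,0)\big),\qquad\mathcal N(0,I_d),
\]
the distance of every discrete spline from the limit curve is of exact order $K^{-1/(d-1)}$. An accuracy $\eps$ therefore requires of the order of $\eps^{-(d-1)}$ time steps. The minimum of $\SE_G^{\delta,K}$ has no discretization error for these data, and the minima of the two schemes differ by a quantity of exact order $K^{-2/(d-1)}$.

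These sharp results need a singular middle key frame, but slow convergence does not. For two smooth bumps in $\R^d$, $d\ge2$, which merge and separate again, and for $\delta\le\frac14$, the error of the minimal energy lies between $cK^{-2/3}$ and $CK^{-2/11}$ (Theorem~\ref{thm:smooth}). In this case we do not determine the exact exponent.

All lower bounds have the same origin. The barycenter in \eqref{eq:intro} forces the velocity of the particles at a key frame to be close to a $K$-Lipschitz function of their position. If the limit curve has several velocities at one point, the discrete spline has to imitate them by oscillations. For geodesics, the Lipschitz property is the classical shortening principle \cite[Chapter~8]{Vi09}. To extend it to splines we use Minty's change of variables \cite{Mi62,MPW12}, in the quantitative form due to Carlier, Pegon and Tamanini \cite{CPT23}, see also \cite{Ca23}. The exponent $2/3$ comes from the competition between interfaces and long-range displacement that is known from the work of M\"uller \cite{Mu93} and Kohn and M\"uller \cite{KM94}. The dimension-dependent exponent is related to the approximation of measures by Lipschitz curves, studied by Chauffert et al.\ \cite{CCKW17} and Ehler et al.\ \cite{EGNS21}. For the upper bounds, the main task is to turn an oscillating velocity into a discrete curve which meets the key frames exactly and whose barycenters are known exactly.

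\paragraph{Organization.}
Section~\ref{sec:background} collects criteria for the optimality of couplings and recalls the discrete spline energies. The Lipschitz property is proved in Section~\ref{sec:lipschitz}. Section~\ref{sec:degenerate} contains the sharp rates for a degenerate middle key frame, including the Gaussian case. Section~\ref{sec:smooth} treats key frames with smooth densities.

\section{Background}\label{sec:background}
We write $\W$ for the quadratic Wasserstein distance on the space $\PW(\R^d)$ of probability measures with finite second moment, and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector $X$. The positive constants $c,C$ may change from line to line and never depend on $K$. The notation $a\asymp b$ means $ca\le b\le Ca$.

\subsection{Review of optimal couplings}
A pair $(X,X')$ of square integrable random vectors is \emph{optimal} if $\|X-X'\|=\W(\law X,\law X')$. Equivalently, it maximizes $\E[X\cdot X']$ among pairs with the same marginals $\mu,\mu'$. By duality \cite[Theorems~1.3 and~2.9]{Vi03}, this maximum equals $\int\psi\d\mu+\int\psi^*\d\mu'$ for some proper lower semi-continuous convex function $\psi\in L^1(\mu)$ with conjugate $\psi^*\in L^1(\mu')$.

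\begin{lmm}\label{lem:optimal}
The pair $(X,X')$ is optimal in each of the following cases.
\begin{enumerate}
\item[(i)] $X=\phi(\zeta)$ and $X'=\phi'(\zeta)$ for a random vector $\zeta$, and $\E[\phi(\zeta)\cdot\phi'(\tilde\zeta)]\le\E[\phi(\zeta)\cdot\phi'(\zeta)]$ for every coupling $(\zeta,\tilde\zeta)$ of $\law\zeta$ with itself.
\item[(ii)] For each $i$, the $i$-th coordinates of $X$ and $X'$ are non-decreasing functions of a common real random variable, which may depend on $i$.
\item[(iii)] The probability space splits into finitely many events, called groups, conditionally on each of which $(X,X')$ is optimal. Moreover, there is $R>0$ such that the distance between a value of $X$ and a value of $X'$ is at most $R$ if they are taken on the same group, and at least $R$ otherwise.
\end{enumerate}
\end{lmm}
\begin{proof}
By the gluing lemma, every coupling of the two laws has the form $(\phi(\zeta),\phi'(\tilde\zeta))$. This gives (i). In case (ii) each coordinate is coupled optimally. In case (iii) write the marginals as $\sum_i\mu_i$ and $\sum_i\mu_i'$ according to the groups. Given any coupling, keep the part that sends $\mu_i$ to $\mu_i'$. The remainders of $\mu_i$ and $\mu_i'$ have equal mass, and coupling them with each other does not increase the total cost. So it suffices to consider couplings that respect the groups, and among these $(X,X')$ is optimal.
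\end{proof}

Criterion (i) will be used together with the identity
\begin{equation}\label{eq:bilinear}
\E H(\zeta,\zeta)-\E H(\zeta,\tilde\zeta)=\tfrac12\E H(\zeta-\tilde\zeta,\zeta-\tilde\zeta),
\end{equation}
which holds for every symmetric bilinear form $H$ if $\zeta$ and $\tilde\zeta$ have the same law.

\subsection{Discrete splines}
The set $\Bary(\mu_-,\mu_+)$ of barycenters consists of the minimizers of $\W^2(\cdot,\mu_-)+\W^2(\cdot,\mu_+)$. By gluing and the parallelogram identity
\begin{equation}\label{eq:parallelogram}
\tfrac12|x-x_-|^2+\tfrac12|x-x_+|^2=\big|x-\tfrac{x_-+x_+}2\big|^2+\tfrac14|x_+-x_-|^2,
\end{equation}
these are exactly the laws of $\frac12(X_-+X_+)$ for optimal pairs $(X_-,X_+)$ with marginals $\mu_\pm$. A generalized barycenter with base point $\mu$ is the law of $\frac12(X_-+X_+)$ where instead $(X_-,X)$ and $(X,X_+)$ are optimal for some $X\sim\mu$.

Throughout, $K=2N$ with $N\ge3$, and $\delta>0$ is fixed. We index tuples by $k=-N,\dots,N$ and use the time variable $s=k/N\in[-1,1]$, which corresponds to $t=(1+s)/2$ in \cite{JRE24}.

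\begin{dfntn}[cf.\ \cite{JRE24}]
For a tuple $(\mu_k)$ in $\PW(\R^d)$ let $\beta_k$ be the infimum of $\W(\mu_k,\tilde\mu)$ over $\tilde\mu\in\Bary(\mu_{k-1},\mu_{k+1})$, and set
\[
\SE^K=4K^3\sum_{|k|<N}\beta_k^2,\qquad\PE^K=K\sum_{k=-N}^{N-1}\W^2(\mu_k,\mu_{k+1}),\qquad\SE^{\delta,K}=\SE^K+\delta\PE^K.
\]
Using generalized barycenters with base point $\mu_k$ instead defines $\SE_G^K$ and $\SE_G^{\delta,K}$. A \emph{discrete spline} is a minimizer of $\SE^{\delta,K}$ among all tuples with prescribed key frames $\mu_{-N},\mu_0,\mu_N$.
\end{dfntn}

Discrete splines exist for all key frames in $\PW(\R^d)$ by \cite[Theorem~3.10]{JRE24}. All minima below are taken under the key frame constraints. Our competitors will be the laws of random vectors $X_k$ such that $(X_{k-1},X_{k+1})$ is optimal for all $|k|<N$. For these the description of barycenters gives
\begin{equation}\label{eq:competitor}
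\SE^K\le K^3\sum_{|k|<N}\|X_{k+1}-2X_k+X_{k-1}\|^2,\qquad\PE^K\le K\sum_{k=-N}^{N-1}\|X_{k+1}-X_k\|^2.
\end{equation}

\section{Lipschitz velocities of discrete curves}\label{sec:lipschitz}
A \emph{chain} for a tuple $(\mu_k)$ is a family of random vectors $X_k\sim\mu_k$ such that all consecutive pairs $(X_k,X_{k+1})$ are optimal. Chains exist by the gluing lemma. We first look at a single time step.

\begin{lmm}\label{lem:step}
For every chain and every $|k|<N$ there is a $1$-Lipschitz map $g:\R^d\to\R^d$ such that
\[
\|X_{k+1}-2X_k+X_{k-1}\|\le2\beta_k,\qquad\|X_{k\pm1}-X_k\mp g(X_k)\|\le\sqrt6\,\beta_k.
\]
\end{lmm}
\begin{proof}
We write $X,X_\pm$ for $X_k,X_{k\pm1}$ and $\mu,\mu_\pm$ for their laws. Set
\[
M=\tfrac12(X_++X_-),\qquad U=\tfrac12(X_+-X_-),\qquad a=\|X-M\|,\qquad b=\big(\|U\|^2-\tfrac14\W^2(\mu_-,\mu_+)\big)^{1/2}.
\]
By \eqref{eq:parallelogram},
\[
\tfrac12\W^2(\mu,\mu_-)+\tfrac12\W^2(\mu,\mu_+)=a^2+b^2+\tfrac14\W^2(\mu_-,\mu_+).
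\]
Given a barycenter $\tilde\mu$, take an optimal pair whose midpoint has law $\tilde\mu$, and couple this midpoint optimally with $\mu$. Then \eqref{eq:parallelogram} bounds the left hand side by $\W^2(\mu,\tilde\mu)+\frac14\W^2(\mu_-,\mu_+)$, as in \cite[Theorem~7.3.2]{AGS08}. Hence $a^2+b^2\le\beta_k^2$, which contains the first claim.

Let $\psi$ be a dual potential for $\mu_-,\mu_+$. Then
\[
\E\big[\psi(X_-)+\psi^*(X_+)-X_-\cdot X_+\big]=\tfrac12\big(\|X_+-X_-\|^2-\W^2(\mu_-,\mu_+)\big)=2b^2.
\]
Every $z\in\R^d$ has a unique decomposition $2z=p+p^*$ with $p^*\in\partial\psi(p)$, and $g(z)=\frac12(p^*-p)=z-p$ is $1$-Lipschitz because $\partial\psi$ is monotone. For $2z=x+y$, Young's inequality and $\psi(p)+\psi^*(p^*)=p\cdot p^*$ give the estimate of \cite{Ca23,CPT23},
\[
\psi(x)+\psi^*(y)-x\cdot y\ \ge\ p^*\cdot x+p\cdot y-p\cdot p^*-x\cdot y\ =\ |x-p|^2\ =\ \big|\tfrac{y-x}2-g(z)\big|^2.
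\]
Thus $\|U-g(M)\|\le\sqrt2\,b$. Finally,
\[
X_\pm-X\mp g(X)=(M-X)\pm\big(U-g(M)\big)\pm\big(g(M)-g(X)\big)
\]
has norm at most $2a+\sqrt2\,b\le\sqrt6\,\beta_k$.
\end{proof}

\begin{prpstn}\label{prop:lipschitz}
For every tuple in $\PW(\R^d)$ and every chain for it there is an $N$-Lipschitz map $v:\R^d\to\R^d$ with
\[
\|X_k-X_0-s\,v(X_0)\|^2\le\tfrac14|s|^3\,\SE^K\qquad\text{for all }s=k/N.
\]
\end{prpstn}
\begin{proof}
Let $v=Ng$, with $g$ from Lemma~\ref{lem:step} at the index $0$. For $k\ge1$,
\[
X_k-X_0-kg(X_0)=k\big(X_1-X_0-g(X_0)\big)+\sum_{j=1}^{k-1}(k-j)(X_{j+1}-2X_j+X_{j-1}).
\]
The squared norm of this vector is at most $6k^2(\beta_0+\dots+\beta_{k-1})^2\le6k^3\SE^K/(32N^3)$. Negative $k$ are treated in the same way.
\end{proof}

\section{Splines through a degenerate key frame}\label{sec:degenerate}
Let $d=n+m$ with $n,m\ge1$, and let $\rho\in\PW(\R^n\times\R^m)$ be the law of $(Y,Z)$. We consider the curve
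\[
\rho_s=\law(Y,sZ),\qquad s\in[-1,1],
\]
and take $\rho_{-1},\rho_0,\rho_1$ as key frames. The error of the energy and the error of a discrete spline $(\mu_k)$ are
\[
\Delta_K=\min\SE^{\delta,K}-4\delta\|Z\|^2,\qquad D_K=\max_k\W(\mu_k,\rho_{k/N}).
\]
We will compare both with
\[
q_N=\inf\big\{\W\big(\law(Y,f(Y)),\rho\big)\;:\;f:\R^n\to\R^m\text{ is $N$-Lipschitz}\big\}.
\]

\subsection{Reduction to Lipschitz graphs}
We start with the construction of competitors. The particles leave the middle key frame with velocity $(0,f(Y))$ and are then steered to the outer key frames. To keep the couplings optimal, the steering follows different time profiles in the two groups of coordinates.

\begin{lmm}\label{lem:steering}
There is an absolute constant $C$ such that $\Delta_K\le C(1+\delta)q_N^2$.
\end{lmm}
\begin{proof}
Let $o_k=1$ for odd $k$ and $o_k=0$ for even $k$, and define the even sequences
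\[
a_k=k^2(k^2-4)+3o_k,\qquad b_k=k^2-o_k.
\]
They vanish for $|k|\le1$, are non-decreasing for $k\ge0$, and satisfy $a_{k+1}-a_{k-1}=8k(k^2-1)$ and $b_{k+1}-b_{k-1}=4k$. Consider the diagonal matrices
\[
S_k=\diag\big(I_n,\tfrac kNI_m\big),\qquad\Theta_k=\diag\big(\tfrac{a_k}{a_N}I_n,\tfrac{b_k}{b_N}I_m\big),\qquad\Lambda=\diag\big(\tfrac8{a_N}I_n,\tfrac4{N^2b_N}I_m\big),
\]
as well as $A_k=S_k(I_d-\Theta_k)$ and $B_k=S_k\Theta_k$. The last two have non-negative entries for $0\le k\le N$, and
\begin{equation}\label{eq:wronski}
A_{k-1}B_{k+1}-B_{k-1}A_{k+1}=S_{k-1}S_{k+1}(\Theta_{k+1}-\Theta_{k-1})=k(k^2-1)\Lambda.
\end{equation}
The ratio of the two eigenvalues of $\Lambda$ is $2N^2/(N^2-4+o_N)\in[2,3]$.

Let $f$ be $N$-Lipschitz and $\xi=(Y,f(Y))$. Couple $\xi$ with $\xi'\sim\rho$ so that $\E[\xi\cdot\Lambda\xi']$ is maximal. This coupling minimizes $\|\Lambda^{1/2}(\xi'-\xi)\|$, whence
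\begin{equation}\label{eq:xi}
\|\xi'-\xi\|^2\le3\W^2(\law\xi,\rho).
\end{equation}
We define
\[
X_k=A_k\xi+B_k\xi'=S_k\xi+B_k(\xi'-\xi).
\]
Then $X_0=(Y,0)$ and $X_{\pm N}=S_{\pm N}\xi'$, so the key frames are met.

We check that $(X_{k-1},X_{k+1})$ is optimal by Lemma~\ref{lem:optimal}(i). For $k=0$ we have $X_{\pm1}=(Y,\pm f(Y)/N)$. By \eqref{eq:bilinear} the criterion reads $\|Y-\tilde Y\|^2-N^{-2}\|f(Y)-f(\tilde Y)\|^2\ge0$, which holds since $f$ is $N$-Lipschitz. For $1\le k<N$ put $\zeta=(\xi,\xi')$, and abbreviate the indices $k\pm1$ by $\pm$. By \eqref{eq:wronski},
\[
(A_-\xi+B_-\xi')\cdot(A_+\tilde\xi+B_+\tilde\xi')=\zeta\cdot H\tilde\zeta+k(k^2-1)\,\xi\cdot\Lambda\tilde\xi',\qquad
H=\begin{pmatrix}A_-A_+&B_-A_+\\B_-A_+&B_-B_+\end{pmatrix}.
\]
The symmetric matrix $H$ splits into $2\times2$ blocks with non-negative entries. Their determinants are the diagonal entries of $B_-A_+(A_-B_+-B_-A_+)$, which are non-negative. So $H$ is positive semi-definite, and by \eqref{eq:bilinear} the expectation of the first term is largest for $\tilde\zeta=\zeta$. The same is true for the second term, by the choice of $\xi'$. The case $k\le-1$ follows because $X_{-k}$ is the mirror image of $X_k$.

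Hence \eqref{eq:competitor} applies. The entries of $B_k$ are polynomials in $k/N$ of degree at most four with bounded coefficients, up to terms of size $O(N^{-2})$. Their first differences are therefore $O(N^{-1})$ and their second differences are $O(N^{-2})$. As $S_k$ is affine in $k$, we get $\SE^K\le C\|\xi'-\xi\|^2$. Moreover, the increments $X_{k+1}-X_k$, $0\le k<N$, differ from their average $(X_N-X_0)/N$ by at most $C|\xi'-\xi|/N$. Thus
\[
K\sum_{k=0}^{N-1}\|X_{k+1}-X_k\|^2\le2\|X_N-X_0\|^2+C\|\xi'-\xi\|^2\le2\|Z\|^2+C\|\xi'-\xi\|^2,
\]
where we used that the last $m$ coordinates of $X_N-X_0$ have the law of $Z$. The negative indices contribute the same amount. We conclude by \eqref{eq:xi}, taking the infimum over $f$.
\end{proof}

\begin{thrm}[Reduction]\label{thm:reduction}
There are constants $c,C,K_0$ depending only on $\delta>0$ such that, for every $\rho\in\PW(\R^n\times\R^m)$, every even $K\ge K_0$ and every discrete spline through $\rho_{-1},\rho_0,\rho_1$,
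\[
c\,q_N^2\le\Delta_K\le C\,q_N^2,\qquad c\,q_N\le D_K\le C\,q_N.
\]
Furthermore, $\min\SE_G^{\delta,K}=4\delta\|Z\|^2$, so that $\Delta_K=\min\SE^{\delta,K}-\min\SE_G^{\delta,K}$.
\end{thrm}
\begin{proof}
Let $X_k=(Y_k,Z_k)$ be a chain for any tuple through the key frames. Since $Z_0=0$ and $\|Z_{\pm N}\|=\|Z\|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pathlower}
\PE^K\ge4\|Z\|^2+K\sum_k\|Y_{k+1}-Y_k\|^2.
\end{equation}
The vectors $(Y,kZ/N)$ form a chain for $(\rho_{k/N})$ by Lemma~\ref{lem:optimal}(ii). This tuple therefore has $\SE_G^K=0$ and $\PE^K=4\|Z\|^2$, which proves the last assertion.

Now let the tuple be a discrete spline. By \eqref{eq:pathlower} we have $\SE^K\le\Delta_K$ and $\|Y_k-Y_0\|^2\le|s|\Delta_K/(2\delta)$, where $s=k/N$. Let $f(y)$ consist of the last $m$ coordinates of $v(y,0)$, with $v$ from Proposition~\ref{prop:lipschitz}. Then $f$ is $N$-Lipschitz, and for $k\ne0$
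\begin{equation}\label{eq:rescaled}
\big\|(Y_k,Z_k/s)-(Y_0,f(Y_0))\big\|\le C_\delta\sqrt{|s|\Delta_K},\qquad C_\delta^2=\tfrac1{2\delta}+\tfrac14.
\end{equation}
For $k=N$ this yields $q_N\le\W(\law(Y_0,f(Y_0)),\rho)\le C_\delta\sqrt{\Delta_K}$. Together with Lemma~\ref{lem:steering}, this proves the bounds for $\Delta_K$.

The map $(y,z)\mapsto(y,sz)$ is $1$-Lipschitz and its inverse is $1/|s|$-Lipschitz. Hence \eqref{eq:rescaled} also gives
\[
\W(\mu_k,\rho_s)\le\W\big(\law(Y_k,Z_k/s),\rho\big)\le2C_\delta\sqrt{\Delta_K},\qquad q_N\le C_\delta\sqrt{|s|\Delta_K}+D_K/|s|.
\]
The first estimate shows $D_K\le Cq_N$. By Lemma~\ref{lem:steering} there is $s_0\in(0,1]$, depending only on $\delta$, with $C_\delta\sqrt{s_0\Delta_K}\le q_N/2$. For $N\ge1/s_0$ we can choose $s=k/N\in[s_0/2,s_0]$, and the second estimate shows $D_K\ge s_0q_N/4$.
\end{proof}

\subsection{Approximation by Lipschitz graphs}
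There are two obstructions to a fast decay of $q_N$. The first is that a graph has too few dimensions. From now on, constants may depend on $\rho$.

\begin{lmm}\label{lem:volume}
If $\rho$ is absolutely continuous, then $q_N\ge cN^{-n/m}$.
\end{lmm}
\begin{proof}
Choose $R$ with $\rho([-R,R]^d)\ge\frac34$, and $\kappa>0$ such that sets of volume at most $\kappa$ have $\rho$-mass at most $\frac14$. Let $r\le1$. We cover $[-R-1,R+1]^n$ by $C(N/r)^n$ cubes of diameter $r/N$. Over each of them, the graph of an $N$-Lipschitz map has diameter at most $2r$. So the points of $[-R,R]^d$ within distance $r$ of the graph fill a volume of at most $CN^nr^m$. For $r=cN^{-n/m}$ this is at most $\kappa$, and then half of the mass of $\rho$ has distance at least $r$ from the graph.
\end{proof}

The second obstruction is that a Lipschitz map cannot jump. The following interpolation argument is of the type used in \cite{KM94,KO02}. We state it in a form that will also serve in Section~\ref{sec:smooth}.

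\begin{lmm}\label{lem:phases}
Let $\nu\in\PW(\R^n)$ have a density that lies between two positive constants on some open ball $G$. Let $Y,Y'\sim\nu$, let $\sigma$ be uniform on $\{\pm1\}$ and independent of $Y'$, and let $u:\R^n\to\R$ be $N$-Lipschitz. Then
\[
\eps:=\|Y-Y'\|+\|u(Y)-\sigma\|\ge cN^{-1/3},
\]
where $c$ depends only on $\nu$.
\end{lmm}
\begin{proof}
Put $\bar u=\max\{-1,\min\{1,2u\}\}$. The event $|u(Y)-\sigma|\ge\frac12$ has probability at most $4\eps^2$, and $\bar u(Y)=\sigma$ outside of it. Hence $\nu(|\bar u|<1)\le4\eps^2$ and $\int_G|\nabla\bar u|\d y\le CN\eps^2$.

Fix a non-zero Lipschitz function $0\le\chi\le1$ and $\ell_0\in(0,1]$ such that the $\ell_0$-neighbourhood of the support of $\chi$ lies in $G$. Let $\bar u_\ell$ be the mollification of $\bar u$ at the scale $\ell=\ell_0N^{-1/3}$. The function $\varphi=\chi\bar u_\ell$ is bounded by $1$ and is $C/\ell$-Lipschitz. Since $\E[\sigma\varphi(Y')]=0$, we obtain
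\[
\int\bar u\varphi\d\nu=\E\big[(\bar u(Y)-\sigma)\varphi(Y)\big]+\E\big[\sigma(\varphi(Y)-\varphi(Y'))\big]\le8\eps^2+C\eps/\ell.
\]
On the other hand,
\[
\int\bar u\varphi\d\nu\ge\int\chi\bar u^2\d\nu-\int\chi|\bar u-\bar u_\ell|\d\nu\ge\int\chi\d\nu-4\eps^2-C\ell N\eps^2.
\]
Together these give $1\le C(\eps N^{1/3}+\eps^2N^{2/3})$.
\end{proof}

Next we show that there is no further obstruction. The map constructed below is locally constant except on thin transition layers. This is the idea behind the curves in \cite[Theorem~3.4]{EGNS21}, carried out here in $n$ variables and on all dyadic scales.

\begin{prpstn}\label{prop:graphs}
Let $Y$ be a standard Gaussian and let all moments of $Z$ be finite.
\begin{enumerate}
\item[(i)] For every real $r>3$ with $r\ge m/n$ we have $q_N\le C_rN^{-1/r}$.
\item[(ii)] If $m<3n$ and $Z$ is bounded, then $q_N\le CN^{-1/3}$.
\end{enumerate}
\end{prpstn}
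\begin{proof}
Let $\nu=\law Y$ and $\eta=2^{-J}$, with an integer $J\ge0$ to be chosen. Let $Q$ run through the cubes of the grid $\eta\Z^n$ inside $[-1/\eta,1/\eta]^n$. On each of them the density of $\nu$ varies by at most the factor $e^n$. We write $\lambda_Q$ for the law of $Z$ given $Y\in Q$.

\emph{Step 1: Segments.} Use the digits of a number in base $2^n$ to select nested dyadic subcubes of $Q$. Up to null sets, this identifies $[0,1)$ with $Q$ and preserves the normalized Lebesgue measure. We call the image of an interval a segment. Every segment agrees up to a null set with an open set $I$ such that
\begin{equation}\label{eq:layer}
\big|\{y\in I:\dist(y,I^c)<t\}\big|\le Ct\,|I|^{1-1/n}\qquad\text{for all }t>0.
\end{equation}
For $n=1$ we take the identification to be affine, and this is clear. For $n\ge2$ we decompose the interval into maximal $2^n$-adic intervals, and let $I$ be the union of the corresponding open cubes. There are at most $2^{n+1}$ cubes of each size, and their sides are at most $|I|^{1/n}$. A cube of side $h$ contributes at most $2nth^{n-1}$, and summing the geometric series gives \eqref{eq:layer}.

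\emph{Step 2: A piecewise constant map.} For $0\le j\le J$ let $\mathcal D_j$ be the family of half-open dyadic cubes $P\subset\R^m$ of side $2^{-j}$, with centers $c_P$. Put $h_P=c_P$ for $j=0$, and $h_P=c_P-c_{P'}$ for $j\ge1$, where $P'$ is the parent of $P$. Then $0<|h_P|\le C2^{-j}w_P$ with $w_P=1+|c_P|$.

We split $Q$ into consecutive segments $I_{Q,P}$, $P\in\mathcal D_0$, and split these recursively according to the children of $P$, always such that $\nu(I_{Q,P})=\rho(Q\times P)$. Pairs with $\rho(Q\times P)=0$ are omitted from now on. For each $j$ the open sets $I_{Q,P}$, $P\in\mathcal D_j$, are disjoint. Set
\[
g_j=\sum_Q\sum_{P\in\mathcal D_j}h_P\,\mathbf 1_{I_{Q,P}},\qquad g=\sum_{j=0}^Jg_j.
\]
For $P\in\mathcal D_J$ we have $g=c_P$ almost everywhere on $I_{Q,P}$. So $\law(Y,g(Y))$ and $\rho$ give the same mass to $Q\times P$. Outside the cubes $Q$ we couple $(Y,0)$ with $(Y,Z)$, at a cost of at most $\eta^2\E[|Y|^2|Z|^2]$. Therefore
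\begin{equation}\label{eq:g}
\W\big(\law(Y,g(Y)),\rho\big)\le C\eta.
\end{equation}

\emph{Step 3: Transition layers.} Given $L_j>0$ with $\sum_jL_j\le N$, define
\[
f_j(y)=\sum_Q\sum_{P\in\mathcal D_j}h_P\min\Big\{1,\frac{L_j\dist(y,I_{Q,P}^c)}{|h_P|}\Big\},\qquad f=\sum_{j=0}^Jf_j.
\]
The terms of $f_j$ are $L_j$-Lipschitz and vanish outside disjoint open sets. Hence $f_j$ is $L_j$-Lipschitz, and $f$ is $N$-Lipschitz. We have $|I_{Q,P}|\ge c\eta^n\lambda_Q(P)$. By \eqref{eq:layer}, the fraction of the $\nu$-mass of $I_{Q,P}$ on which $f_j\ne g_j$ is at most
\[
\min\Big\{1,\frac{C|h_P|}{L_j\eta\,\lambda_Q(P)^{1/n}}\Big\}\le C\Big(\frac{|h_P|}{L_j\eta\,\lambda_Q(P)^{1/n}}\Big)^\theta\qquad\text{for every }\theta\in(0,1].
\]
It follows that
\[
\|f_j(Y)-g_j(Y)\|^2\le C\,2^{-j(2+\theta)}(L_j\eta)^{-\theta}\sum_Q\sum_{P\in\mathcal D_j}\nu(Q)\,w_P^3\,\lambda_Q(P)^{1-\theta/n}.
\]
If $\gamma=\theta/n<1$, H\"older's inequality bounds the double sum by
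\[
\Big(\sum_{Q,P}\nu(Q)\lambda_Q(P)w_P^p\Big)^{1-\gamma}\Big(\sum_{Q,P}\nu(Q)w_P^{-m-1}\Big)^\gamma\le C2^{jm\gamma},\qquad p=\frac{3+\gamma(m+1)}{1-\gamma},
\]
since the first factor is controlled by a moment of $Z$. If $\gamma=1$ and $Z$ is bounded, the same bound follows by counting the cubes $P$. In both cases we get, for every $r\ge m/n$,
\begin{equation}\label{eq:level}
\|f_j(Y)-g_j(Y)\|^2\le C\,4^{-j}\Big(\frac{2^{j(r-1)}}{L_j\eta}\Big)^\theta.
\end{equation}

\emph{Step 4: Choice of the parameters.} For (i), pick $\theta<1$ and $\kappa>0$ with $\theta(r-1-\kappa)>2$. Let $J$ be maximal with $2^{Jr}\le N$, and let $L_j=(1-2^{-\kappa})2^{-\kappa(J-j)}N$. Then \eqref{eq:level} is at most $C\eta^22^{(J-j)(2-\theta(r-1-\kappa))}$.

For (ii), take $\theta=1$, $r=m/n$ and $\kappa=(3-r)/2$. Let $J$ be maximal with $2^{3J}\le N$, and let $L_j=(1-2^{-\kappa})2^{-\kappa j}N$. Then \eqref{eq:level} is at most $C\eta^22^{-\kappa j}$.

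In both cases, summation over $j$ gives $\|f(Y)-g(Y)\|\le C\eta$. With \eqref{eq:g} we arrive at $q_N\le C\eta$.
\end{proof}

\subsection{Convergence rates and the case of Gaussian distributions}

\begin{thrm}[Sharp rates]\label{thm:rates}
Let $\delta>0$, let $Y$ be a standard Gaussian in $\R^n$, and let all moments of $Z$ be finite. Put $\alpha=\min\{\frac13,\frac nm\}$. For all large even $K$, every discrete spline through $\rho_{-1},\rho_0,\rho_1$ satisfies $\Delta_K\asymp D_K^2$ and the following bounds.
\begin{enumerate}
\item[(a)] $D_K\le C_\eps K^{-\alpha+\eps}$ for every $\eps>0$. One can take $\eps=0$ if $m>3n$, or if $m<3n$ and $Z$ is bounded.
\item[(b)] If $\rho$ is absolutely continuous, then $D_K\ge cK^{-n/m}$.
\item[(c)] If $Z=\sigma e$, with a unit vector $e$ and a uniform sign $\sigma$ independent of $Y$, then $D_K\asymp K^{-1/3}$.
\end{enumerate}
In particular, for all $n$ and $m$ the exponent $\alpha$ in \textup{(a)} is best possible.
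\end{thrm}
\begin{proof}
By Theorem~\ref{thm:reduction} it suffices to estimate $q_N$. Part (a) is Proposition~\ref{prop:graphs}, and part (b) is Lemma~\ref{lem:volume}. In (c), the lower bound is Lemma~\ref{lem:phases} with $u=f\cdot e$. The upper bound is Proposition~\ref{prop:graphs}(ii), applied with the line $\R e$ in place of $\R^m$.
\end{proof}

\begin{crllr}[Gaussian key frames]\label{cor:gauss}
Let $\delta>0$, $n\ge1$ and $d>4n$, and consider the key frames $\mathcal N(0,I_d)$, $\mathcal N(0,\diag(I_n,0))$, $\mathcal N(0,I_d)$. For all large even $K$ and every discrete spline $(\mu_k)$,
\[
\max_k\W\Big(\mu_k,\mathcal N\big(0,\diag(I_n,\tfrac{k^2}{N^2}I_{d-n})\big)\Big)\asymp K^{-\frac n{d-n}},\qquad
\min\SE^{\delta,K}-4\delta(d-n)\asymp K^{-\frac{2n}{d-n}},
\]
whereas $\min\SE_G^{\delta,K}=4\delta(d-n)$.
\end{crllr}
\begin{proof}
Apply Theorems~\ref{thm:reduction} and~\ref{thm:rates} to $\rho=\mathcal N(0,I_d)$.
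\end{proof}

\begin{rmrk}
The key frames and the limit curve in Corollary~\ref{cor:gauss} are Gaussians with diagonal covariance, but for large $K$ the discrete splines are not. Indeed, a tuple of such Gaussians has a chain consisting of diagonal affine images of one standard Gaussian vector $(Y,Z)$. For this chain $X_N-2X_0+X_{-N}=(0,2Z)$, so Proposition~\ref{prop:lipschitz} gives $\SE^K\ge4(d-n)$. Discrete splines satisfy $\SE^K\le\Delta_K\to0$. Thus the slow convergence cannot be observed by minimizing among diagonal Gaussians.
\end{rmrk}

\section{Splines through smooth key frames}\label{sec:smooth}
Let $d\ge2$, let $\omega$ be a smooth probability density supported in $[-\frac18,\frac18]$, and let $\nu$ be the product measure on $\R^d$ with density $\omega\otimes\dots\otimes\omega$. With $\xi\sim\nu$ and an independent uniform sign $\sigma$, we now put
\[
\rho_s=\law(\xi+s\sigma e_1),\qquad\Delta_K=\min\SE^{\delta,K}-4\delta,\qquad D_K=\max_k\W(\mu_k,\rho_{k/N}).
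\]
The key frames are again $\rho_{-1},\rho_0,\rho_1$. The middle one is a single smooth bump, and each outer one consists of two bumps. Along $(\rho_s)$ two families of straight trajectories cross, as in the examples of \cite[Proposition~7]{BGV19} and \cite[Proposition~5]{Ch21}. We first show that an energy close to $4\delta$ enforces this motion.

\begin{lmm}\label{lem:smoothlower}
If $0<\delta\le\frac14$, then $\Delta_K\ge cK^{-2/3}$, and every discrete spline satisfies $D_K^2\le C\Delta_K$.
\end{lmm}
\begin{proof}
Take a chain for a discrete spline, and set $V=\frac12(X_N-X_{-N})$ and $A=X_N-2X_0+X_{-N}$. Proposition~\ref{prop:lipschitz} and the Cauchy--Schwarz inequality give
\[
\|A\|^2\le\SE^K,\qquad\|V-v(X_0)\|^2\le\tfrac14\SE^K,\qquad\PE^K\ge2\|X_N-X_0\|^2+2\|X_0-X_{-N}\|^2=4\|V\|^2+\|A\|^2.
\]
Let $\sigma$ be the sign of $X_N\cdot e_1$. It is uniform, and $\xi=X_N-\sigma e_1$ has law $\nu$ and is independent of $\sigma$. Let $\Omega$ be the event that $X_{-N}\cdot e_1$ has the sign $\sigma$ as well. On $\Omega$ we have $|A|\ge2\cdot\frac78-2\cdot\frac18=\frac32$. The variables $|X_{\pm N}\cdot e_1|$ have mean $1$ and are at most $\frac98$. Hence
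\[
2\E[\sigma V\cdot e_1]=2-2\E\big[|X_{-N}\cdot e_1|\mathbf 1_\Omega\big]\ge2-\tfrac94\mathbb P(\Omega)\ge2-\|A\|^2.
\]
It follows that $\|V\|^2-1\ge\|V-\sigma e_1\|^2-\|A\|^2$, and so
\[
\Delta_K\ge\SE^K-3\delta\|A\|^2+4\delta\|V-\sigma e_1\|^2\ge\tfrac14\SE^K+4\delta\|V-\sigma e_1\|^2.
\]
Since $\xi-X_0=V-\sigma e_1+\frac12A$, we obtain
\[
\|\xi-X_0\|+\|v(X_0)-\sigma e_1\|\le C\sqrt{\Delta_K}.
\]
Lemma~\ref{lem:phases} with $n=d$ and $u=v\cdot e_1$ gives the first claim. Proposition~\ref{prop:lipschitz} now yields $\|X_k-\xi-\frac kN\sigma e_1\|\le C\sqrt{\Delta_K}$, which gives the second.
\end{proof}

It remains to show that $4\delta$ is the limit of the minimal energies. For this, the two bumps have to pass through each other along optimal couplings. We contract the mass to points, move these points onto separate parallel lanes, let them pass, and expand them again.

\begin{lmm}\label{lem:smoothupper}
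For large $K$ we have $\Delta_K\le CK^{-2/11}$.
\end{lmm}
\begin{proof}
Fix a smooth non-decreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put
\[
C_1=2+24\max\chi',\qquad\eps=(60C_1/N)^{1/2},\qquad\ell=N^{-1/11},\qquad\tau=\ell^3,
\]
so that $1/N\ll\eps\ll\tau\ll\ell\ll1$.

\emph{Step 1: The initial velocity.} Cut $\R$ into intervals of length $\ell$, and cut each of them into two subintervals of equal $\omega$-mass. Let $\Sigma$ be the set of all cut points, and let $\varsigma$ be $1$ on the left and $-1$ on the right subintervals. On each subinterval, let $T$ be the non-decreasing map that sends the normalized restriction of $\omega$ to its normalized restriction to the whole interval. For $\xi\sim\nu$ set
\[
\sigma=\varsigma(\xi_1),\qquad\xi'=(T(\xi_1),\xi_2,\dots,\xi_d),\qquad u(y)=\varsigma(y)\min\{1,\dist(y,\Sigma)/(10\tau)\}.
\]
Then $\sigma$ is a uniform sign, $\xi'\sim\nu$ is independent of $\sigma$, and $|\xi'-\xi|\le\ell$. The function $u$ is $1/(10\tau)$-Lipschitz, and $\|u(\xi_1)-\sigma\|^2\le C\tau/\ell$.

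\emph{Step 2: The trajectories.} Let $x$ and $x'$ be obtained by rounding $\xi$ and $\xi'$ to $\eps\Z^d$. They differ at most in the first coordinate. On each subinterval, $x_1$ and $x_1'$ are non-decreasing functions of $\xi_1$ with at most $\ell/\eps+2$ values each. At most $1/\ell$ subintervals meet the support of $\omega$, so the triple $(x_1,x_1',\sigma)$ takes at most $3/\eps$ values. To these values we assign offsets $z\in[0,\eps/10]$ with mutual distances of at least $\eps^2/30$. For $s\in[-1,1]$ define the smooth functions
\[
\chi_1=1-\chi\big(\tfrac{|s|}\tau\big),\qquad\chi_2=\chi\big(\tfrac{|s|}\tau-2\big)-\chi(8|s|-4),\qquad\chi_3=\chi(8|s|-1),\qquad\chi_4=\chi(4|s|-3),
\]
and the random curve
\begin{align*}
X(s)={}&(1-\chi_3)\big(x+su(x_1)e_1\big)+\chi_3\big(x'+s\sigma e_1\big)\\
&+\chi_1\big(\xi-x+s(u(\xi_1)-u(x_1))e_1\big)+\chi_2\,ze_2+\chi_4\,(\xi'-x').
\end{align*}
Then $X(0)=\xi$ and $X(\pm1)=\xi'\pm\sigma e_1$, so the laws of $X_k=X(k/N)$ meet the key frames. The derivative of the first line is at most $1+24\max\chi'$, and that of the second line is $O(\eps/\tau)$. Hence $|\dot X|\le C_1$ for large $N$.

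\emph{Step 3: Optimality.} The times $(k\pm1)/N$ lie together in one of the following overlapping intervals. In each case we check that $(X_{k-1},X_{k+1})$ is optimal.
\begin{itemize}
\item On $[-2\tau,2\tau]$, $X(s)$ is a convex combination of $\xi+su(\xi_1)e_1$ and $x+su(x_1)e_1$. Its $i$-th coordinate is a non-decreasing function of $\xi_i$, and Lemma~\ref{lem:optimal}(ii) applies.
\item On $\pm[\tau,4\tau]$ we have $X(s)=x+su(x_1)e_1+\chi_2ze_2$. We form groups according to the value of $x$. Their centers $x+su(x_1)e_1$ are at least $\frac35\eps$ apart and move with speed at most $1$. Within a group the pair is optimal, because every coordinate is non-decreasing in $z$. So Lemma~\ref{lem:optimal}(iii) applies with $R=\eps/4$.
\item On $\pm[3\tau,\frac12]$ we form groups according to $(x,x',\sigma)$. Each group follows a single trajectory, which moves by at most $2C_1/N=\eps^2/30$ between the two times. The vector of its last $d-1$ coordinates is constant in time, and differs by at least $\eps^2/30$ from that of any other group. So Lemma~\ref{lem:optimal}(iii) applies with $R=\eps^2/30$.
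\item On $\pm[\frac38,\frac34]$ we have $X(s)=x'+s\sigma e_1+\chi_2ze_2$. We form groups according to $(x',\sigma)$. The two bumps have separated, so the centers $x'+s\sigma e_1$ are at least $\eps$ apart. We conclude as in the second case.
\item On $\pm[\frac58,1]$ we have $X(s)=(1-\chi_4)x'+\chi_4\xi'+s\sigma e_1$. Each coordinate is a non-decreasing function of the same coordinate of $X(\pm1)$, and Lemma~\ref{lem:optimal}(ii) applies.
\end{itemize}

\emph{Step 4: The energy.} The deviation $U(s)=X(s)-\xi'-s\sigma e_1$ vanishes at $s=\pm1$. Therefore $\int_{-1}^1|\dot X|^2\d s=2+\int_{-1}^1|\dot U|^2\d s$. By \eqref{eq:competitor} and Jensen's inequality,
\[
\Delta_K\le C\,\E\int_{-1}^1\big(|\ddot U|^2+|\dot U|^2\big)\d s.
\]
Up to a term that is constant in $s$, $U$ is the sum of $(1-\chi_3)\big(x-x'+s(u(x_1)-\sigma)e_1\big)$ and the second line in the definition of $X$. The former contributes at most $C(\ell^2+\tau/\ell+\eps^2/\tau^2)$. The first two derivatives of the latter are $O(\eps/\tau^2)$ for $|s|\le3\tau$ and $O(\eps)$ elsewhere. Altogether,
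\[
\Delta_K\le C\big(\ell^2+\tau/\ell+\eps^2/\tau^3\big)\le CN^{-2/11}.\qedhere
\]
\end{proof}

The two lemmas together give the following result.

\begin{thrm}[Failure of first-order convergence]\label{thm:smooth}
Let $d\ge2$ and $0<\delta\le\frac14$, and consider the key frames $\rho_{-1},\rho_0,\rho_1$ of this section, whose densities belong to $C_c^\infty(\R^d)$. As $K\to\infty$ through even integers, all discrete splines converge to $(\rho_s)$ in the sense that $D_K\to0$, and the minimal energies converge to $4\delta$. For large $K$,
\[
cK^{-2/3}\le\min\SE^{\delta,K}-4\delta\le CK^{-2/11}.
\]
\end{thrm}

\begin{rmrk}
We do not expect the exponent $2/11$ to be optimal. The lower bound accounts only for the oscillation of the velocity, whereas the construction also pays for opening the lanes. In Section~\ref{sec:degenerate} the particles leave the subspace at once and no lanes are needed, which is why the bounds match there. The exact exponent in Theorem~\ref{thm:smooth} remains open, as does the rate of the unrestricted scheme for non-degenerate Gaussian key frames.
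\end{rmrk}

\end{document}
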